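# Sharp Rates of Convergence of Generalised Variational Inference Posteriors with Unbounded Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mildner, Giampouras and Damoulas proved that Generalised Variational Inference (GVI) posteriors with a bounded divergence concentrate at rates just slower than $n^{-1}$, whatever the prior. They left rates for unbounded divergences open. We give upper and lower bounds on the rate for arbitrary divergences and variational families on Polish spaces, and these contain their theorem. For location–scale families on $\mathbb R^d$ we determine exactly which $f$-divergences retain their rate regardless of the prior. For Gaussian families these are the ones with $f'(\infty)<\infty$ and $\sup_{0<u<1}\{f(u^2)-f(u)\}<\infty$. Beyond this threshold we find the exact rate when the prior excludes the loss minimiser. For Gaussian families with a Rényi divergence of order below one it is $n^{-1/2}$, with an explicit constant. Student tails, or a single free atom, restore the rate $n^{-1}$.

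## 1. Introduction

Suppose we must update a prior $\Pi$ that may exclude the best hypothesis, using a model that may be wrong, within a family $\mathcal Q$ of measures that we can compute with. Generalised Variational Inference [7] does this by solving

$$\min_{\nu\in\mathcal Q}\Big\{n\int L_n\,d\nu+\beta^{-1}D(\nu:\Pi)\Big\},\tag{1}$$

where $L_n$ is an empirical loss, $\beta>0$ a learning rate and $D$ a divergence.

Let $N_\varepsilon$ be the set on which the limiting loss is within $\varepsilon$ of its infimum. The main theorem of Mildner, Giampouras and Damoulas [10, Theorem 3] assumes that $D$ is bounded and that $\mathcal Q$ can approach the minimum of $L_n$. It shows that the solutions $Q_n$ of (1) satisfy $Q_nN_{\varepsilon_n}\to1$ for every prior, provided that $n\varepsilon_n\to\infty$ and that $L_n$ separates the complement of $N_{\varepsilon_n}$ from its minimum.

Boundedness excludes the Rényi divergences recommended in [7], as well as both directions of the Kullback–Leibler (KL) divergence. Rates in the unbounded case are posed as an open problem in [10, Section 7]. We address three questions. What is the rate for an unbounded divergence? Which divergences keep the rate of [10] regardless of the prior? How much do the others lose?

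For unbounded divergences, consistency was proved by Knoblauch [6] and in [10, Theorem 7]. For the KL divergence, rates under prior mass conditions are known for variational approximations [2, 14], and [11] gives a general consistency criterion. Mildner [9] recently obtained almost sure rates for Gibbs posteriors in great generality, with the essential infimum of the loss under the prior as the target. Alquier [1] proved regret bounds for general divergence penalties.

Daunas et al. [3] and Westerhout and Nguyen [13] solve (1) explicitly over all measures dominated by $\Pi$. The latter list concentration for non-KL penalties among their open questions. Minimising a Rényi divergence to the Bayes posterior, as in [5], is a different problem from (1).

Our concern is with restricted families whose members may leave the support of the prior. Theorem 1 bounds the rate from both sides by the slope of a concave function, and recovers [10, Theorem 3] when that function is zero. Theorem 2, the central result, replaces boundedness by a necessary and sufficient condition linking the divergence to the tails of the family. Theorems 3 and 4 give exact rates when the condition fails. Tails are known to matter for computation with mass-covering divergences [12]; here they determine the statistical rate.

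Section 2 fixes notation and assumptions, and Section 3 states the main results. Section 4 gives a finite sample bound for arbitrary losses and a converse to the theorem of [10]. Section 5 contains examples, Section 6 the proofs, and Section 7 some remaining questions.

## 2. Preliminaries

### 2.1 Notation

The space $\Theta$ is Polish. The random losses $L_n:\Theta\to\mathbb R\cup\{+\infty\}$ and the limiting loss $L:\Theta\to\mathbb R$ are measurable and have finite infima. As in [10], we write $L_n(E)=\inf_EL_n$, $L(E)=\inf_EL$ and $N_\varepsilon=\{L\le L(\Theta)+\varepsilon\}$. Put

$$t=n\beta,\qquad e_n(\nu)=\int(L_n-L_n(\Theta))\,d\nu,\qquad e(\nu)=\int(L-L(\Theta))\,d\nu,$$

and abbreviate $D(\nu)=D(\nu:\Pi)\in[0,\infty]$. A *GVI posterior* is any $Q_n\in\mathcal Q$ such that

$$t\,e_n(Q_n)+D(Q_n)\le1+\inf_{\nu\in\mathcal Q}\{t\,e_n(\nu)+D(\nu)\}<\infty.\tag{2}$$

This includes every exact solution of (1) with finite objective, and it makes existence assumptions unnecessary. Our upper and lower bounds hold for every choice of $Q_n$. The arguments are pathwise, so the observations may be arbitrarily dependent.

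We call a positive sequence $(\varepsilon_n)$ *separating* if it satisfies the hypotheses of [10, Theorem 3]:

$$\varepsilon_n\to0,\qquad n\varepsilon_n\to\infty,\qquad L_n(N_{\varepsilon_n}^c)-L_n(\Theta)\gtrsim\varepsilon_n\ \text{ eventually, almost surely.}$$

For such a sequence, Markov's inequality gives

$$Q_nN_{\varepsilon_n}^c\lesssim e_n(Q_n)/\varepsilon_n.\tag{3}$$

### 2.2 Assumptions

In place of a bound on $D$, we record how much divergence it costs to reach a given excess loss.

**Definition 1.** A nonincreasing function $\Psi:(0,\infty)\to[0,\infty)$ is a *profile* at sample size $n$, with constants $B\ge1$ and $M,\zeta\ge0$, if for every $x>0$:

- **(P1)** $D(\nu)\ge\Psi(x)-M$ for all $\nu\in\mathcal Q$ with $e_n(\nu)+\zeta\le x/B$;
- **(P2)** $D(\nu)\le\Psi(x)+M$ for some $\nu\in\mathcal Q$ with $e_n(\nu)\le Bx+\zeta$.

To $\Psi$ we attach the function $W(\tau)=\inf_{x>0}\{\tau x+\Psi(x)\}$, which is finite, nondecreasing and concave on $(0,\infty)$. Its right derivative is denoted by $w$.

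The following assumptions are used only for the results on location–scale families. Fix $p>0$.

**Assumption 1.** We have $\Theta=\mathbb R^d$. There are constants $a,b>0$ and a point $\theta^\star$ with $L(\theta)-L(\Theta)\ge a\min(1,|\theta-\theta^\star|^p)$ for all $\theta$. Almost surely there are points $\theta_n\to\theta^\star$ such that, for all large $n$ and all $\theta$,

$$a\min(1,|\theta-\theta_n|^p)-\frac bn\le L_n(\theta)-L_n(\Theta)\le b|\theta-\theta_n|^p+\frac bn .$$

The loss need not be smooth, convex or coercive. In regular models $p=2$ and $\theta_n$ is the empirical minimiser; see Proposition 7.

**Assumption 2.** The family $\mathcal Q$ consists of the laws of $m+AZ$, where $m\in\mathbb R^d$ and $A$ ranges over a set of $d\times d$ matrices containing $\sigma I$ for every $\sigma>0$. The vector $Z$ has density $g(|\cdot|)$, where $g:[0,\infty)\to(0,\infty)$ is nonincreasing. For some $k>p$ and $r_0\ge1$, the function $r^{d+k}g(r)$ is nonincreasing on $[r_0,\infty)$.

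This covers isotropic, mean-field and full-covariance Gaussians, and multivariate Student families with more than $p$ degrees of freedom. Singular matrices, and hence Dirac measures, may be included. We write

$$G(r)=\mathbb P(|Z|>r).$$

**Assumption 3.** Assumption 1 holds with $p=2$, and there is a positive definite matrix $H$ with the following property. Almost surely, for every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and all $|y|\le\delta$,

$$\big|L_n(\theta_n+y)-L_n(\Theta)-\tfrac12y^\top Hy\big|\le\eta\,(|y|^2+n^{-1/2}).$$

### 2.3 Divergences and Misspecification of the Prior

Let $\nu=u_\nu\Pi+\nu^\perp$ be the Lebesgue decomposition of $\nu$. Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and set $f(0)=f(0+)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. For such $f$ and for $\alpha\in(0,1)$, the $f$-divergence and the Rényi divergence are

$$D_f(\nu)=\int f(u_\nu)\,d\Pi+f'(\infty)\,\nu^\perp(\Theta),\qquad D_\alpha(\nu)=-\frac1{1-\alpha}\log\int u_\nu^\alpha\,d\Pi .$$

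We put $\kappa=\alpha/(1-\alpha)$. In this convention $u\log u$ generates the KL divergence and $-\log u$ the reverse KL divergence. The supremum of $D_f$ over pairs of measures is $f(0)+f'(\infty)$ [8].

Adding a multiple of $u-1$ to $f$ does not change $D_f$. When $f'(\infty)<\infty$, we use this to arrange $f'(\infty)=0$, so that $f$ is nonincreasing. We then set $F=\max(f,0)$. Since $f(u)\ge-|f'_+(1)|\,u$ for $u\ge1$,

$$\int F(u_\nu)\,d\Pi-|f'_+(1)|\le D_f(\nu)\le\int F(u_\nu)\,d\Pi.\tag{4}$$

We call the prior *severely misspecified* if $\theta^\star\notin\operatorname{supp}\Pi$. No posterior dominated by such a prior can concentrate at $\theta^\star$.

## 3. Main Results

We begin with arbitrary $\Theta$, $\mathcal Q$, $D$ and $\Pi$.

**Theorem 1.**

*(i) Let $\Psi$ be a profile at sample size $n$ with constants $(B,M,\zeta)$, and put $\xi=4\zeta+(4M+2)/t$. Then*

$$\frac1{2B}\,w(2Bt)-\xi\ \le\ e_n(Q_n)\ \le\ 2B\,w\Big(\frac t{2B}\Big)+\xi.\tag{5}$$

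*(ii) If also $\Psi(x/2)\le\Psi(x)+M$ for all $x>0$, then $e_n(Q_n)\le8B^2M/t+\xi$. If, almost surely, such profiles exist for all large $n$ with fixed $B,M$ and with $\zeta=O(1/n)$, then $Q_nN_{\varepsilon_n}\to1$ almost surely for every separating sequence.*

*(iii) Suppose that $\Gamma(x)=\inf\{D(\nu):\nu\in\mathcal Q,\ e(\nu)\le x\}$ is finite for all $x>0$. If $B^{-1}e-\zeta\le e_n\le Be+\zeta$ on $\mathcal Q$, then the nonrandom function $\Gamma$ is a profile with constants $(B,1,\zeta)$.*

In the setting of [10, Theorem 3] we have $D\le M$ and $\inf_{\mathcal Q}e_n=0$. Then $\Psi=0$ is a profile with constants $(1,M,0)$, so (ii) contains that theorem.

Part (iii) places no condition on the form of $D$. Its finiteness hypothesis is unavoidable, since $\Gamma(x)=\infty$ forces $e(Q_n)>x$ for all $n$.

The usual comparison with one test measure, as in [2, 10, 14], bounds the excess loss by a quantity of order $(1+W(t))/t$. That loses a factor $\log n$ for logarithmic profiles and gives no lower bound. Using the slope $w$ remedies both defects. Recovering an energy from the slope of a concave free energy is a classical device in statistical mechanics. Converse rate results of a similar spirit are known for Tikhonov regularisation [4].

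We now identify the $f$-divergences for which the conclusion of [10] survives. Let $\mathcal G$ be the set of priors that are at finite divergence from some member of $\mathcal Q$ and have a Lebesgue density $\pi$ satisfying

$$\int\big\{\log^+\pi(\theta)+\log(1+|\theta|)\big\}\,\Pi(d\theta)<\infty.\tag{6}$$

No prior mass near $\theta^\star$ is required.

**Theorem 2.** *Let $\mathcal Q$ satisfy Assumption 2 and let $D=D_f$. The following are equivalent.*

*(a) $f'(\infty)<\infty$ and $\displaystyle\sup_{r>0}\{f(G(2r))-f(G(r))\}<\infty$.*

*(b) For all losses satisfying Assumption 1 and all $\Pi\in\mathcal G$, we have $e_n(Q_n)=O(1/n)$ almost surely.*

*(c) For all losses satisfying Assumption 1, all $\Pi\in\mathcal G$ and all separating sequences, $Q_nN_{\varepsilon_n}\to1$ almost surely.*

*Under (a), every prior satisfying (6) belongs to $\mathcal G$.*

*Moreover, if $Z$ is standard Gaussian, then (6) may be deleted from the definition of $\mathcal G$ in (b) and (c), and (a) is equivalent to*

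$$f'(\infty)<\infty\quad\text{and}\quad\sup_{0<u<1}\{f(u^2)-f(u)\}<\infty.\tag{7}$$

For a Student family, $G(2r)/G(r)$ tends to a limit in $(0,1)$, so (a) becomes

$$f'(\infty)<\infty\quad\text{and}\quad\sup_{0<u\le1}\{f(u/2)-f(u)\}<\infty.\tag{8}$$

Thus Gaussian families tolerate growth of $f$ like $\log\log(1/u)$ at zero, and Student families tolerate $\log(1/u)$.

The next result gives the rate under severe misspecification, with no restriction on the growth of $f$ at zero.

**Theorem 3.** *Make Assumptions 1 and 2, and let $\Pi$ have a Lebesgue density. Consider either of the following cases:*

*(i) $D=D_f$ with $f'(\infty)<\infty$, the prior density is bounded and compactly supported, and $\phi=F\circ G$;*

*(ii) $D=D_\alpha$ and $\phi=\kappa\log(1/G)$.*

*Define $W$ and $w$ from $\Psi(x)=\phi(x^{-1/p})$. Almost surely, $e_n(Q_n)\lesssim(1+W(n))/n$ for all large $n$. If $\theta^\star\notin\operatorname{supp}\Pi$, there is a constant $C$ such that, almost surely for all large $n$,*

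$$\frac1C\,w(Cn)-\frac Cn\le e_n(Q_n)\le C\,w(n/C)+\frac Cn.\tag{9}$$

*In that case, for every separating sequence, almost surely*

$$Q_nN_{\varepsilon_n}\to1\ \text{ if }w(n/C)=o(\varepsilon_n),\qquad Q_nN_{\varepsilon_n}\to0\ \text{ if }\varepsilon_n=o(w(Cn)).$$

For a Gaussian family with a Rényi divergence, a combination used in [7], we also obtain the constant.

**Theorem 4.** *Make Assumption 3. Let $D=D_\alpha$, and let $\mathcal Q$ be the full-covariance or the mean-field Gaussian family. Put, respectively,*

$$\|y\|_{\mathcal Q}=(y^\top Hy)^{1/2}\qquad\text{or}\qquad\|y\|_{\mathcal Q}=\sum_iH_{ii}^{1/2}|y_i|.$$

*For every prior with a Lebesgue density, almost surely*

$$\sqrt n\,e_n(Q_n)\longrightarrow\frac\Delta2\sqrt{\frac{\alpha}{(1-\alpha)\beta}},\qquad\text{where }\Delta=\inf_{y\in\operatorname{supp}\Pi}\|y-\theta^\star\|_{\mathcal Q}.$$

*Moreover, if the prior density is bounded above and away from zero near $\theta^\star$, then $e_n(Q_n)=O(1/n)$ almost surely.*

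These posteriors are therefore consistent for every prior with a density. Under severe misspecification, however, they contract around $\theta_n$ at scale $n^{-1/4}$ rather than $n^{-1/2}$.

## 4. Finite Sample Bound and Extensions

### 4.1 A Finite Sample Bound for Arbitrary Losses

The slow rate in Theorem 4 arises because a Gaussian cannot concentrate without thinning its tail over the prior exponentially. One free atom removes this obstruction, on any Polish space and for any loss.

**Proposition 5.** *Let $\mathcal Q_0$ be any family of probability measures on a Polish space $\Theta$, and let*

$$\mathcal Q=\{\lambda\mu+(1-\lambda)\delta_\theta:\ \mu\in\mathcal Q_0,\ \theta\in\Theta,\ \lambda\in[0,1]\}.$$

*Let $D=D_\alpha$, or let $D=D_f$ with $f$ satisfying (8). There is a constant $M$, depending only on $\alpha$ or $f$, such that every GVI posterior from a nonatomic prior satisfies*

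$$e_n(Q_n)\le\frac{2(M+1)}{n\beta}.$$

*Consequently $Q_nN_{\varepsilon_n}\to1$ almost surely for every separating sequence.*

The closest earlier statement is the identity following [13, Theorem 5]. It places the mean loss of the unrestricted, dominated Rényi posterior, when that posterior exists, within $\kappa/t$ of the essential infimum under the prior. Here the family is restricted and the benchmark is the infimum over all of $\Theta$.

### 4.2 When Boundedness Is Necessary

The theorem of [10] makes no assumption on the tails of $\mathcal Q$. Any extension of it to unbounded $f$-divergences must use some information about the family.

**Proposition 6.** *Statement (c) of Theorem 2 holds for every family satisfying Assumption 2 if and only if $D_f$ is bounded. This remains true if only families containing all Dirac measures are considered.*

## 5. Illustrative Example

### 5.1 A Prior with the Wrong Sign

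We first verify the assumptions for smooth convex losses. Linear and logistic regression, well specified or not, are covered under the stated moment conditions.

**Proposition 7.** *Let $L_n=n^{-1}\sum_{i\le n}l(X_i,\cdot)$ and $L=\mathbb E\,l(X_1,\cdot)$, where the $X_i$ are i.i.d. and each $l(x,\cdot)$ is convex and $C^2$ on $\mathbb R^d$. Suppose that:*

- *$l(X_1,\theta^\star)$ and $\sup_\theta\|\nabla^2l(X_1,\theta)\|$ are integrable;*
- *$\nabla l(X_1,\theta^\star)$ is centred and square integrable;*
- *$H=\mathbb E\,\nabla^2l(X_1,\theta^\star)$ is positive definite.*

*Then Assumptions 1 and 3 hold with $p=2$. Every sequence with $\varepsilon_n\to0$ and $n\varepsilon_n/\log\log n\to\infty$ is separating.*

*Proof.* By the uniform strong law, $\nabla^2L_n\to\nabla^2L$ uniformly on compact sets, and the limit is continuous. Together with the strong law for the Hessian envelope, this gives $\lambda,\Lambda,\delta>0$ such that eventually $\nabla^2L_n\preceq\Lambda I$ everywhere and $\nabla^2L_n\succeq\lambda I$ within distance $2\delta$ of $\theta^\star$. The same bounds hold for $L$.

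The law of the iterated logarithm gives $|\nabla L_n(\theta^\star)|^2=O(n^{-1}\log\log n)$. Hence $L_n$ eventually has a minimiser $\theta_n$, and $|\theta_n-\theta^\star|^2=O(n^{-1}\log\log n)$.

Taylor's formula at $\theta_n$ gives the expansion in Assumption 3 and the upper bound in Assumption 1. It also gives the lower bound within distance $\delta$ of $\theta_n$. Further away, convexity gives $L_n-L_n(\Theta)\ge\lambda\delta^2/2$. The same argument applies to $L$ at $\theta^\star$.

Finally, $\theta\notin N_{\varepsilon_n}$ implies $|\theta-\theta^\star|^2>2\varepsilon_n/\Lambda$. For large $n$ this gives $|\theta-\theta_n|^2\ge\varepsilon_n/(2\Lambda)$, and separation follows. ∎

Suppose now that the prior has a density with support $\{\theta_1\ge0\}$, while $\theta_1^\star<0$. Take $D=D_\alpha$ and $\varepsilon_n=n^{-3/4}$. By Theorem 3, almost surely $Q_nN_{\varepsilon_n}\to0$ for a Gaussian family, whereas $Q_nN_{\varepsilon_n}\to1$ for a Student family with three degrees of freedom. In Theorem 4 we have $\Delta=|\theta_1^\star|/\sqrt{(H^{-1})_{11}}$ for full covariances and $\Delta=|\theta_1^\star|\sqrt{H_{11}}$ for the mean-field family.

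### 5.2 The Choice of Divergence and Family

The table gives the order of $e_n(Q_n)$ for $p=2$ and a severely misspecified prior as in Theorem 3. Entries other than $O(n^{-1})$ are exact orders.

| Divergence | Gaussian | $g(r)\propto e^{-r}$ | Student, $k_0>2$ degrees of freedom |
|---|---|---|---|
| $f(u)=\log\log(\mathrm e+1/u)-\log\log(\mathrm e+1)$ | $O(n^{-1})$ | $O(n^{-1})$ | $O(n^{-1})$ |
| Reverse KL, or Rényi with $\alpha<1$ | $n^{-1/2}$ | $n^{-2/3}$ | $O(n^{-1})$ |
| $f(u)=u^{-\lambda}-1$, $\lambda>0$ | $(\log n)^{-1}$ | $(\log n)^{-2}$ | $n^{-2/(2+\lambda k_0)}$ |

All these divergences are unbounded. In the entries $O(n^{-1})$, the increments $\phi(2r)-\phi(r)$ are bounded.

In the other entries, $\phi(r)$ lies between $\tilde\phi(r/c)$ and $\tilde\phi(cr)$ for some $c$ and all large $r$, where $\tilde\phi(r)$ is $r^\gamma$ or $\exp(r^\gamma)$. The proof of Theorem 3 allows us to replace $\phi$ by $\tilde\phi$. The profile is then convex, so $w(\tau)$ solves $-\Psi'(x)=\tau$. This gives $w(\tau)\asymp\tau^{-2/(2+\gamma)}$ and $w(\tau)\asymp(\log\tau)^{-2/\gamma}$, respectively.

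## 6. Proofs

### 6.1 Rates under Arbitrary Divergences

*Proof of Theorem 1.* (i) Put $E=e_n(Q_n)+\zeta$. By (2) and (P2),

$$tE+D(Q_n)\le W(Bt)+2t\zeta+M+1.$$

For $x>BE$ and $\tau>0$, (P1) gives $D(Q_n)\ge\Psi(x)-M\ge W(\tau)-\tau x-M$. Let $x\downarrow BE$ and combine the two inequalities. By concavity of $W$,

$$(t-B\tau)E\le W(Bt)-W(\tau)+t\xi/2\le(Bt-\tau)\,w(\tau)+t\xi/2.$$

The choice $\tau=t/(2B)$ gives the upper bound in (5). The choice $\tau=2Bt$ gives $(2B^2-1)E\ge Bw(2Bt)-\xi/2$, and hence $E\ge w(2Bt)/(2B)-\xi/2$. Since $\zeta\le\xi/4$, the lower bound follows.

(ii) For all $x>0$,

$$W(\tau)\le\tau x/2+\Psi(x/2)\le(\tau/2)x+\Psi(x)+M.$$

Therefore $(\tau/2)\,w(\tau)\le W(\tau)-W(\tau/2)\le M$. Insert this in (5) and use (3).

(iii) If $e_n(\nu)+\zeta\le x/B$, then $e(\nu)\le x$, so $D(\nu)\ge\Gamma(x)$. This is (P1). For (P2), choose $\nu$ with $e(\nu)\le x$ and $D(\nu)\le\Gamma(x)+1$. ∎

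### 6.2 Location–Scale Families

Assumptions 1 and 2 are in force in this subsection. Given $z\in\mathbb R^d$, write $\rho=|\theta-z|$. If $\nu$ is the law of $m+AZ$, define its size about $z$ by

$$s_z(\nu)=|m-z|+\|A\|,$$

where $\|\cdot\|$ is the operator norm. Let $\nu_{z,\sigma}$ be the law of $z+\sigma Z$, and let $q_{z,\sigma}$ be its density.

**Lemma 1.**

*(a) For $r\ge r_0$ and $\lambda\ge1$, we have $G(\lambda r)\le\lambda^{-k}G(r)$. There is $c_0>0$ such that $q_{z,\sigma}\ge c_0\,G(\rho/\sigma)(1+\rho)^{-d}$ for all $\sigma\le1$.*

*(b) If $s_z(\nu)\le\sigma$, then under $\nu$ the variable $\rho$ is stochastically smaller than $\sigma\max(1,|Z|)$.*

*(c) As $\eta\to0$, we have $\nu\{\rho\le\eta\,s_z(\nu)\}\to0$, uniformly over $z$ and over $\nu\in\mathcal Q$ with $s_z(\nu)>0$.*

*(d) There are $c_1,C_1>0$ such that, for large $n$ and all $\nu\in\mathcal Q$, with $s=s_{\theta_n}(\nu)$,*

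$$c_1\min(1,s)^p-b/n\le e_n(\nu)\le C_1s^p+b/n.$$

*(e) If $(\varepsilon_n)$ is separating and $\varepsilon_n=o(e_n(Q_n))$ along a subsequence, then $Q_nN_{\varepsilon_n}\to0$ along that subsequence.*

*Proof.* (a) Write $G(r)=c_d\int_r^\infty y^{d-1}g(y)\,dy$. For $y\ge r_0$ and $\lambda\ge1$ we have $g(\lambda y)\le\lambda^{-d-k}g(y)$. A change of variables gives the first claim.

The same inequality gives $G(r)\le c_dr^dg(r)/k$ for $r\ge r_0$. Since $g\ge g(r_0)$ on $[0,r_0]$, we obtain $g(r)\ge c_0G(r)(1+r)^{-d}$ for all $r\geq0$. Hence

$$q_{z,\sigma}=\sigma^{-d}g(\rho/\sigma)\ge c_0\,G(\rho/\sigma)(\sigma+\rho)^{-d}.$$

(b) This follows from $|m-z+AZ|\le s_z(\nu)\max(1,|Z|)$.

(c) Let $s=s_z(\nu)$ and $\eta<1/16$. If $\|A\|\ge\sqrt\eta\,s$, project on a unit vector $v$ with $|A^\top v|=\|A\|$. By spherical symmetry, the probability is at most $\sup_y\mathbb P(|Z_1-y|\le\sqrt\eta)$. This tends to zero because $Z_1$ has a density.

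Otherwise $|m-z|\ge3s/4$. The event then forces $|AZ|\ge s/2$, so its probability is at most $G(1/(2\sqrt\eta))$.

(d) The upper bound follows from (b), since $k>p$ implies $\mathbb E|Z|^p<\infty$. For the lower bound, choose $\eta\le1$ so that the probability in (c) is at most $1/2$. Then $\int\min(1,\rho^p)\,d\nu\ge\frac12\eta^p\min(1,s)^p$.

(e) We have $L_n(\theta_n)-L_n(\Theta)\le b/n=o(\varepsilon_n)$, so separation forces $\theta_n\in N_{\varepsilon_n}$ eventually. By the lower bound on $L$, the set $N_{\varepsilon_n}$ then lies within distance $2(\varepsilon_n/a)^{1/p}$ of $\theta_n$. By (d), this radius is $o(s_{\theta_n}(Q_n))$ along the subsequence. Apply (c). ∎

We say that a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ *brackets* $D$ at $z$, with constants $C\ge2$ and $\sigma_0\in(0,1]$, if for all $0<\sigma\le\sigma_0$,

$$D(\nu_{z,\sigma})\le\Phi(C/\sigma)+C,\tag{10}$$

$$D(\nu)\ge\Phi\big(1/(C\sigma)\big)-C\quad\text{for all }\nu\in\mathcal Q\text{ with }s_z(\nu)\le\sigma.\tag{11}$$

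**Lemma 2.** *Let $n$ be large and let $\Phi$ bracket $D$ at $\theta_n$. Then $\Psi(x)=\Phi(x^{-1/p})$ is a profile with*

$$B=C^p\max(1,C_1,1/c_1),\qquad M=C+\Phi(C/\sigma_0),\qquad\zeta=b/n.$$

*Property (P2) requires only (10).*

*Proof.* Put $x_0=(\sigma_0/C)^p$ and first let $x\le x_0$. For (P2), take $\nu_{\theta_n,\sigma}$ with $\sigma=Cx^{1/p}$, and use Lemma 1(d) and (10).

For (P1), suppose $e_n(\nu)+\zeta\le x/B$. Lemma 1(d) gives $\min(1,s_{\theta_n}(\nu))\le x^{1/p}/C<\sigma_0$. So (11) applies with $\sigma=x^{1/p}/C$.

For $x>x_0$, (P1) is trivial because $\Psi(x)\le\Psi(x_0)\le M$. The measure chosen for $x_0$ gives (P2). ∎

**Lemma 3.** *In either case of Theorem 3, (10) holds with $\Phi=\phi$, with the same constants for all $z$ near $\theta^\star$. If $\theta^\star\notin\operatorname{supp}\Pi$, the same is true of (11).*

*Proof.* Let $S=\operatorname{supp}\Pi$. In case (i) put $K=S$. In case (ii) let $K$ be a ball of positive prior mass. Choose $R$ such that $\rho\le R$ on $K$ whenever $|z-\theta^\star|\le1$. By Lemma 1(a), $q_{z,\sigma}\ge c\,G(R/\sigma)$ on $K$.

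In case (i), the prior density is bounded. Lemma 1(a) therefore gives

$$q_{z,\sigma}/\pi\ge c'G(R/\sigma)\ge G(\lambda R/\sigma)$$

for a fixed large $\lambda$ and all small $\sigma$. By (4), $D(\nu_{z,\sigma})\le\phi(\lambda R/\sigma)$.

In case (ii), $\int q_{z,\sigma}^\alpha\pi^{1-\alpha}\ge(c\,G(R/\sigma))^\alpha\int_K\pi^{1-\alpha}$. Hence $D(\nu_{z,\sigma})\le\phi(R/\sigma)+C$. This proves (10).

Now suppose $2\delta=\operatorname{dist}(\theta^\star,S)>0$. Let $|z-\theta^\star|<\delta$ and $s_z(\nu)\le\sigma\le\delta$. By Lemma 1(b),

$$\int u_\nu\,d\Pi\le\nu(S)\le G(\delta/\sigma).$$

Jensen's inequality gives the classical data-processing bounds

$$D_f(\nu)\ge f(\nu(S)),\qquad D_\alpha(\nu)\ge\kappa\log\frac1{\nu(S)}.\tag{12}$$

Thus $D(\nu)\ge\phi(\delta/\sigma)$ in both cases. ∎

### 6.3 Sufficiency in Theorem 2

The implication (b)⇒(c) is (3). We prove (a)⇒(b).

It suffices to find, for each $z$ with $|z-\theta^\star|\le1$, a function $\Phi_z$ that brackets $D$ at $z$ with constants independent of $z$, and such that

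$$\sup_z\Phi_z(1)<\infty,\qquad\sup_{z,r}\{\Phi_z(2r)-\Phi_z(r)\}<\infty.\tag{13}$$

Indeed, Lemma 2 and Theorem 1(ii), with $M$ enlarged if necessary, then give (b). All constants below are uniform in $z$.

Put $\phi=F\circ G$ and

$$\Phi_z(r)=\int\phi(r\rho)\,d\Pi.$$

By (a), there is $M_0$ with $\phi(2r)\le\phi(r)+M_0$ for all $r$. Hence $\phi(r)\lesssim1+\log^+r$, and (13) follows from (6).

*Step 1: a logarithmic modulus for $F$.* If $0<u\le G(r_0)$, write $u=G(r)$ with $r\ge r_0$. By Lemma 1(a),

$$F(2^{-k}u)\le\phi(2r)\le F(u)+M_0.$$

For larger $u$ we have $F(2^{-k}u)\le F(2^{-k}G(r_0))$. Thus $F(2^{-k}u)-F(u)$ is bounded on $(0,\infty)$. Iterating and using monotonicity, we find $K$ such that

$$F(v)\le F(u)+K\{1+\log^+(u/v)\}\qquad(u\ge0,\ v>0).\tag{14}$$

*Step 2: the upper bracket.* Let $\sigma\le1$. Apply (14) with $v=q_{z,\sigma}/\pi$ and $u=G(\rho/\sigma)$. By Lemma 1(a), $u/v\le\pi(1+\rho)^d/c_0$. Integrating against $\Pi$ and using (4) and (6) gives

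$$D(\nu_{z,\sigma})\le\Phi_z(1/\sigma)+C.$$

In particular, (6) implies $\Pi\in\mathcal G$.

*Step 3: the lower bracket.* Let $s_z(\nu)\le\sigma$. The measure $\nu$ may be very anisotropic or singular, so no pointwise bound on its density is available. We use an integrated bound instead.

By Lemma 1(b), $\nu\{\rho>y\}\le G(y/\sigma)/G(1)$ for all $y>0$. Put $h=\min(\rho,1/\rho)$ and $v=G(\rho/(2\sigma))$. On the shell $\{2^j<\rho\le2^{j+1}\}$ we have $h\le2^{1-|j|}$ and $v\ge G(2^j/\sigma)$. Summing over $j\in\mathbb Z$ gives

$$\int\frac{u_\nu h}v\,d\Pi\le\int\frac hv\,d\nu\le\frac6{G(1)}.$$

Since $\log^+(u_\nu/v)\le u_\nu h/v+|\log\rho|$, inequalities (14) and (4) yield

$$\Phi_z\Big(\frac1{2\sigma}\Big)\le D(\nu)+|f'_+(1)|+K\Big\{1+\frac6{G(1)}+\int|\log\rho|\,d\Pi\Big\}.$$

It remains to bound the last integral uniformly in $z$. On $\{\rho>1\}$ this follows from (6). On $\{\rho\le1\}$, split according to whether $\pi\le\rho^{-1/2}$:

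$$\int_{\rho\le1}\log\frac1\rho\,d\Pi\le\int_{|y|\le1}|y|^{-1/2}\log\frac1{|y|}\,dy+2\int\log^+\pi\,d\Pi<\infty.$$

This proves (11), and with it (a)⇒(b).

*Step 4: Gaussian families without (6).* Here $\log G(r)\sim-r^2/2$, so $G(r)^8\le G(2r)\le G(r)^2$ for large $r$. This shows that (a) and (7) are equivalent.

Assume (7). If $f(0)<\infty$, then $D$ is bounded and we take $\Phi_z=0$. So let $f(0)=\infty$, and choose $M_1$ with $F(u^2)\le F(u)+M_1$ on $(0,1]$. Since $uv\ge\min(u,v,1)^2$,

$$F(uv)\le F(u)+F(v)+M_1\qquad(u,v>0).\tag{15}$$

Choose $\nu_0\in\mathcal Q$ with $D(\nu_0)<\infty$. A degenerate Gaussian is singular to $\Pi$ and has infinite divergence. So $\nu_0$ has a density, bounded by some $K_0$. By (4), $\int F(K_0/\pi)\,d\Pi<\infty$, and then (15) gives $\int F(1/\pi)\,d\Pi<\infty$.

Redefine $\phi(r)=F(\exp(-r^2/2))$ and $\Phi_z(r)=\int\phi(r\rho)\,d\Pi$. Then $\phi(2r)\le\phi(r)+2M_1$. For $\sigma\le1/3$ we have $q_{z,\sigma}\ge\exp(-\rho^2/(2\sigma^2))$. Hence (4) and (15) give

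$$D(\nu_{z,\sigma})\le\Phi_z(1/\sigma)+\int F(1/\pi)\,d\Pi+M_1.$$

For the lower bracket, let $\sigma>0$ be arbitrary and let $s_z(\nu)\le\sigma$. Distinguishing whether $u_\nu\le\exp(-\rho^2/(8\sigma^2))$, we find

$$\phi\Big(\frac\rho{2\sigma}\Big)\le F(u_\nu)+u_\nu\exp\Big(\frac{\rho^2}{8\sigma^2}\Big)\phi\Big(\frac\rho{2\sigma}\Big).$$

Put $Y=\max(1,|Z|)$. By Lemma 1(b), the $\Pi$-integral of the last term is at most $\mathbb E[\exp(Y^2/8)\,\phi(Y/2)]$, which is finite. Hence

$$\Phi_z(1/(2\sigma))\le D(\nu)+C.$$

Finally, apply this to $\nu_0$ with $\sigma=\sup_zs_z(\nu_0)$. Together with $\phi(2r)\le\phi(r)+2M_1$, it gives (13). ∎

### 6.4 Necessity in Theorem 2

Suppose that (a) fails. Take $L_n=L=|\theta|^p$ and $\theta_n=\theta^\star=0$. Every sequence with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$ is then separating.

We will find $\Pi\in\mathcal G$ such that $n\,e_n(Q_n)$ is unbounded for every sequence of GVI posteriors. This suffices. Choose increasing integers $n_j\ge j^2$ with $n_j\,e_{n_j}(Q_{n_j})\ge j^2$, and put $\varepsilon_n=j/n$ for $n_j\le n<n_{j+1}$. This sequence is separating, and Lemma 1(e) gives $Q_{n_j}N_{\varepsilon_{n_j}}\to0$. So (c) fails.

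In each of the two cases below, we assume for a contradiction that $e_n(Q_n)\le K/n$ for all $n$. By Lemma 1(d), $s_0(Q_n)\le K'n^{-1/p}$ for large $n$.

*Case 1: $f'(\infty)<\infty$.* Let $\Pi$ be uniform on a closed ball not containing $0$. By Lemma 3, $\Pi\in\mathcal G$ and $\phi=F\circ G$ brackets $D$ at $0$, with some constant $C$.

For large $r$, take $n=\lceil(2CK'r)^p\rceil$. Then (11) gives $D(Q_n)\ge\phi(2r)-C$. On the other hand, comparing with $\nu_{0,C/r}$ in (2) gives

$$D(Q_n)\le1+n\beta C_1(C/r)^p+\beta b+\phi(r)+C\le\phi(r)+C'.$$

So $\phi(2r)-\phi(r)$ is bounded for large $r$. It is also bounded on bounded intervals. Thus (a) holds, a contradiction.

*Case 2: $f'(\infty)=\infty$.* Subtract a supporting line at $1$, so that $f\ge0$. On $[1,\infty)$ the function $\chi(u)=f(u)/u$ is continuous and nondecreasing, and runs from $0$ to $\infty$.

For $0<r\le1$, let $U(r)$ be the least $u\ge1$ with $\chi(u)=r^{-1/2}$. Then $U$ is nonincreasing. Define

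$$\pi(\theta)=\begin{cases}g(|\theta|)/U(|\theta|),&0<|\theta|\le1,\\ \lambda\,g(|\theta|),&|\theta|>1,\end{cases}$$

where $\lambda\ge1$ normalises the total mass. This density is bounded and satisfies (6). Also

$$D(\nu_{0,1})=\int_{|\theta|\le1}g(|\theta|)\,|\theta|^{-1/2}\,d\theta+\lambda f(1/\lambda)\,G(1)<\infty.$$

Therefore $\Pi\in\mathcal G$.

Fix $R\ge1$ with $G(R)\le1/2$. Let $\sigma$ be small, let $s_0(\nu)\le\sigma$, and put $E=\{|\theta|\le R\sigma\}$. Then $\nu(E)\ge1/2$ and $\Pi(E)\le1/(2U(R\sigma))$. If $D(\nu)<\infty$, then $\nu\ll\Pi$, and Jensen's inequality on $E$ gives

$$D(\nu)\ge\nu(E)\,\chi\Big(\frac{\nu(E)}{\Pi(E)}\Big)\ge\frac12(R\sigma)^{-1/2}.$$

Hence $D(Q_n)\gtrsim n^{1/(2p)}$.

However, using $Q_n$ as a competitor at sample size $2n$ gives $D(Q_{2n})\le D(Q_n)+2\beta K+1$. So $D(Q_{2^j})=O(j)$, a contradiction. This completes the proof of Theorem 2. ∎

### 6.5 Rates under Severe Misspecification

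*Proof of Theorem 3.* By Lemmas 2 and 3, (P2) holds for all large $n$ with fixed $B,M$ and with $\zeta=b/n$. Hence

$$t\,e_n(Q_n)\le1+W(Bt)+\beta b+M.$$

Since $W(\lambda n)\le\max(1,\lambda)W(n)$, the first bound follows.

If $\theta^\star\notin\operatorname{supp}\Pi$, then (P1) holds too. Inequality (5) gives (9), because $w$ is nonincreasing. The two limits follow from (3) and Lemma 1(e).

Finally, suppose that $\tilde\phi\ge0$ is nondecreasing and that $\tilde\phi(r/c)\le\phi(r)\le\tilde\phi(cr)$ for large $r$. Then (10) and (11) pass from $\phi$ to $\tilde\phi$ after a change of constants. This justifies the replacement made in Section 5.2. ∎

*Proof of Theorem 4.* Let $\mathcal C$ be the cone of positive definite covariance matrices allowed in $\mathcal Q$. We first claim that

$$\|y\|_{\mathcal Q}=\inf_{\Sigma\in\mathcal C}\tfrac12\big\{\operatorname{tr}(H\Sigma)+y^\top\Sigma^{-1}y\big\}.\tag{16}$$

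For diagonal matrices, minimise in each coordinate. For full matrices, the infimum is at least $\|y\|_{\mathcal Q}$, because $y^\top Hy\le\operatorname{tr}(H\Sigma)\,y^\top\Sigma^{-1}y$. For $y\ne0$, this value is approached by $\Sigma=yy^\top/\|y\|_{\mathcal Q}+\eta I$ as $\eta\downarrow0$. The case $y=0$ is clear.

Next, let $\nu_n=N(m_n,\Sigma_n)$ satisfy $s_{\theta_n}(\nu_n)^2=O(n^{-1/2})$. Then

$$e_n(\nu_n)=\tfrac12(m_n-\theta_n)^\top H(m_n-\theta_n)+\tfrac12\operatorname{tr}(H\Sigma_n)+o(n^{-1/2}).\tag{17}$$

To see this, take $z=\theta_n$. On $\{\rho\le\delta\}$, Assumption 3 bounds the integrated error by $O(\eta n^{-1/2})$. On the complement, the error is $O(\rho^2+1/n)$ by Assumption 1, and

$$\int_{\rho>\delta}\rho^2\,d\nu_n\le\delta^{-2}\int\rho^4\,d\nu_n=O(1/n).$$

Put $V_n(\tau)=\inf_{\nu\in\mathcal Q}\{\tau e_n(\nu)+D(\nu)\}$ and $S=\operatorname{supp}\Pi$. Fix $\lambda>0$, and set $\tau=\lambda t$ and $h=\sqrt{\kappa/\tau}$. We show that

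$$V_n(\tau)/\sqrt{\kappa\tau}\to\Delta.\tag{18}$$

*Upper bound.* Fix $y\in S$, a ball $K$ centred at $y$, and $\Sigma\in\mathcal C$. Let $\nu_n=N(\theta_n,h\Sigma)$, with density $q$. Restrict $\int q^\alpha\pi^{1-\alpha}$ to $K$, on which $\int_K\pi^{1-\alpha}>0$. The normalising factor of $q$ exceeds one for large $n$, so

$$D(\nu_n)\le\frac\kappa{2h}\sup_{y'\in K}(y'-\theta_n)^\top\Sigma^{-1}(y'-\theta_n)+O(1).$$

By (17), $\tau e_n(\nu_n)=\frac12\tau h\operatorname{tr}(H\Sigma)+o(\sqrt n)$. Note that $\tau h=\kappa/h=\sqrt{\kappa\tau}$. Let $n\to\infty$, shrink $K$ to $y$, and optimise over $\Sigma$ and $y$ using (16). The upper limit in (18) is therefore at most $\Delta$.

*Lower bound.* Let $\nu_n=N(m_n,\Sigma_n)$ come within $1$ of the infimum $V_n(\tau)$. Its divergence is finite, so $\Sigma_n$ is nonsingular. By the upper bound and Lemma 1(d), $s_{\theta_n}(\nu_n)^2=O(n^{-1/2})$. In particular, $m_n\to\theta^\star$.

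Choose $y_n\in S$ minimising $R_n^2=(y_n-m_n)^\top\Sigma_n^{-1}(y_n-m_n)$. For $\eta\in(0,1)$, Chernoff's inequality gives

$$\nu_n(S)\le G(R_n)\le\eta^{-d/2}\exp\{-(1-\eta)R_n^2/2\}.$$

Now apply (12), (17), and then (16) with $\Sigma=\Sigma_n/h$:

$$V_n(\tau)\ge\frac{1-\eta}2\big\{\tau\operatorname{tr}(H\Sigma_n)+\kappa R_n^2\big\}-o(\sqrt n)\ge(1-\eta)\sqrt{\kappa\tau}\,\|y_n-m_n\|_{\mathcal Q}-o(\sqrt n).$$

Since $\|y_n-m_n\|_{\mathcal Q}\ge\Delta-o(1)$ and $\eta$ is arbitrary, (18) follows.

*The limit.* By (2),

$$V_n(\lambda t)\le V_n(t)+1+(\lambda-1)\,t\,e_n(Q_n).$$

Dividing by $\sqrt t$ and using (18) gives

$$(\lambda-1)\sqrt t\,e_n(Q_n)\ge\Delta\sqrt\kappa\,(\sqrt\lambda-1)-o(1).$$

Letting $\lambda\downarrow1$ bounds the lower limit of $\sqrt t\,e_n(Q_n)$, and letting $\lambda\uparrow1$ bounds its upper limit. Both bounds equal $\Delta\sqrt\kappa/2$, as claimed.

*The final assertion.* Suppose that $\pi$ is bounded above and away from zero within distance $2\delta$ of $\theta^\star$. Let $|z-\theta^\star|<\delta$ and $\sigma\le\min(1,\delta)$. Integrating over $\{\rho\le\sigma\}$ gives

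$$\int q_{z,\sigma}^\alpha\pi^{1-\alpha}\gtrsim\sigma^{d(1-\alpha)}.$$

If $\nu$ is a nondegenerate Gaussian with density $q$ and $s_z(\nu)\le\sigma$, then Hölder's inequality on $\{\rho>\delta\}$ gives

$$\int q^\alpha\pi^{1-\alpha}\lesssim\int q^\alpha+\nu\{\rho>\delta\}^\alpha\lesssim|\det A|^{1-\alpha}+G(\delta/\sigma)^\alpha\lesssim\sigma^{d(1-\alpha)}.$$

Degenerate Gaussians have infinite divergence. So $\Phi(r)=d\log^+r$ brackets $D$ at $z$, uniformly in $z$. Lemma 2 and Theorem 1(ii) finish the proof. ∎

### 6.6 Proofs of the Extensions

*Proof of Proposition 5.* Write $Q_n=\lambda\mu+(1-\lambda)\delta_\theta$. Given $\eta>0$, choose $\theta'$ with $L_n(\theta')\le L_n(\Theta)+\eta$, and put

$$\nu=\tfrac\lambda2\,\mu+\big(1-\tfrac\lambda2\big)\delta_{\theta'}\in\mathcal Q.$$

Then $e_n(\nu)\le e_n(Q_n)/2+\eta$. Since $\Pi$ has no atoms, $u_\nu=u_{Q_n}/2$.

For the Rényi divergence this gives $D(\nu)=D(Q_n)+\kappa\log2$. For $D_f$, let $M_0$ be the supremum in (8). Convexity and monotonicity give

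$$f(u/2)\le f(u)+M_0+\tfrac12|f'_+(1/2)|\,u\qquad(u\ge0).$$

In both cases $D(\nu)\le D(Q_n)+M$, with $M$ depending only on the divergence. By (2), $t\,e_n(Q_n)/2\le M+1+t\eta$. Let $\eta\downarrow0$ and use (3). ∎

*Proof of Proposition 6.* If $D_f$ is bounded, condition (a) of Theorem 2 holds for every $G$. If $f'(\infty)=\infty$, it holds for none.

In the remaining case, $f'(\infty)=0$ after normalisation and $f(0)=\infty$. Put $v(r)=\sup\{u\in(0,1]:f(u)\ge r\}$, which is positive and nonincreasing. Then $g(r)\propto\mathrm e^{-r}v(r)$ satisfies Assumption 2, and we may allow $A=0$ in the family.

For large $r$ we have $G(r)\le v(r)$, so $f(G(r))\ge r$. Condition (a) would force $f(G(r))=O(\log r)$. Hence (a) fails, and so does (c). ∎

## 7. Concluding Remarks

The rate of a GVI posterior is governed by the additional divergence needed to halve its excess loss. The bounded divergences of [10] keep this cost bounded for every family. For an unbounded $f$-divergence and a location–scale family, the rate of [10] survives for all priors in $\mathcal G$ exactly under condition (a) of Theorem 2. The divergence and the variational family should therefore be chosen together.

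Theorem 1 and Proposition 5 hold on arbitrary Polish spaces. Their bounds are finite sample statements, so the prior, the family and the learning rate may depend on $n$. Theorems 2–4 are finite dimensional and assume polynomial behaviour of the loss. We have not obtained their analogues for Gaussian measures on infinite dimensional spaces, where we expect small ball probabilities of the prior to enter the profile.
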